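# Can Hidden Markov Models be decoded in linear time and constant memory?

Claude

*Autonomous unpublished manuscript*

## Abstract

The forward–backward and Viterbi algorithms process $N$ observations of a hidden Markov model (HMM) in linear time, but they store $N$ vectors. Checkpointing reduces the memory at the price of superlinear time, and the known methods that avoid both costs need the model to be invertible or mixing. We show that no such assumption is needed. For every HMM with $d$ states, all posterior marginals, a posterior sample and an exact Viterbi path can be printed while reading each observation at most $d+3$ times. For fixed $d$ and inverse polynomial accuracy, this takes time $O(N)$ and $O(1)$ words of $O(\log N)$ bits. Our starting point is the reverse-time reconstruction that Sander, Ablin and Peyré use to avoid storing the activations of a residual network. We extend it to singular and ill-conditioned layers, one singular value at a time. We then prove a matching lower bound: every algorithm with $S$ bits of memory makes $\Omega(N\min\{d,\log N/\log S\})$ reads, even if it is randomized and has random access to the input. This determines the optimal number of reads up to an absolute constant, for all $S$ above a polynomial in $d$ and $\log N$. Both results carry over to reverse-mode differentiation.

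## 1 Introduction

**Problem setup.** Given $N$ observations, the hidden path $(X_0,\dots,X_N)$ of an HMM with $d$ states has a posterior law of the form

$$
\mathbb P(X_0=i_0,\dots,X_N=i_N)\ \propto\ \alpha_0(i_0)\prod_{t=1}^N A_t(i_{t-1},i_t). \tag{1}
$$

The nonnegative matrix $A_t$ is determined by the $t$-th observation. Linear-chain conditional random fields have the same form. There are three basic tasks [Rabiner, 1989]:

- *Smoothing:* print each marginal $\gamma_t=\mathbb P(X_t=\cdot)$ with $\ell^1$ error at most $\varepsilon$.
- *Decoding:* print a most probable path.
- *Sampling:* print a random path whose law is within total variation $\varepsilon$ of (1).

The classical algorithms for these tasks have a common structure. A forward sweep produces matrices $P_1,\dots,P_N$ and a vector $x_N$. The answer is then obtained from

$$
x_{t-1}=P_t\,x_t,\qquad t=N,\dots,1. \tag{2}
$$

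The matrices are produced in one order and consumed in the other, so they are either stored or recomputed. With a fixed number $s$ of checkpoints, the best recomputation schedule takes time of order $N^{1+1/s}$ [Griewank and Walther, 2000].

Can one have linear time and constant memory together, for every model? To our knowledge, this has remained open since checkpointing was brought to HMMs [Binder et al., 1997, Grice et al., 1997]. So has the converse question of whether any algorithm can beat checkpointing when $d$ is large.

Sander et al. [2022] face a similar mismatch in residual networks. They recover the activations by running the recursion against its natural direction. Their error bound needs no regularity from one layer to the next. It rests on the fact that the distortion accumulated over the whole network is bounded.

The first feature suits HMMs, whose observations vary arbitrarily. The second one fails for them. If every $P_t$ has eigenvalues $1$ and $\frac12$, then reversing Eq. (2) doubles the error at each step, and if $P_t$ is singular the reversal is undefined. We therefore reverse only the directions whose accumulated distortion is bounded, and recover the others by looking ahead. Our results are the following.

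- In Section 3, we show how to print the solution of Eq. (2) in increasing order of $t$, with $d+1$ sweeps and a number of registers independent of $N$. In exact arithmetic this holds for arbitrary matrices (Prop. 1). In finite precision it holds whenever their products are bounded (Th. 1).
- In Section 4, we deduce linear-time, constant-memory algorithms for smoothing, decoding and sampling in every HMM (Th. 2).
- In Section 5, we prove an unconditional lower bound (Th. 3). It shows that the better of our method and checkpointing makes an optimal number of reads (Cor. 1).

## 2 Background and related work

**Checkpointing.** Storing $\kappa$ intermediate states at each level of a recursion reverses a chain of length $N$ in $O(\log_\kappa N)$ sweeps, with $O(\kappa\log_\kappa N)$ stored states. The method is standard in automatic differentiation [Griewank, 1992]. It is the basis of the general space-efficient algorithms for smoothing [Binder et al., 1997, Zweig and Padmanabhan, 2000] and decoding [Grice et al., 1997, Ciaperoni et al., 2022]. Sums of marginals over $t$ can be computed in a single sweep [Miklós and Meyer, 2005], but this does not give the individual marginals.

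**Reconstruction by inversion.** The adjoint method for Neural ODEs [Chen et al., 2018] and its discrete version [Sander et al., 2022] recompute states by reversing near-identity steps. For HMMs, Russell and Norvig [2010, §15.3.1] describe a constant-space smoother that requires an invertible transition matrix and emission probabilities without zeros; see also Khreich et al. [2010]. Even under these hypotheses, plain inversion can require $\Omega(N)$ bits per number, as the example above shows. Krylov et al. [2024] compute gradients in forward order by inverting Jacobians. We also run the linear recursion forward, but we assume no invertibility.

**Forgetting.** If the model mixes uniformly, a sliding window approximates the marginals [Cappé et al., 2005]. The on-line Viterbi algorithm [Šrámek et al., 2007] frees memory when the surviving paths merge, and needs linear memory in the worst case. Our look-ahead is related to both, but it does not wait for the model to forget everything.

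**Automata.** Hopcroft and Ullman [1967] showed that a two-way finite automaton can retrace the run of a one-way automaton. The cost grows with the number of states. This does not give linear time for filters or Viterbi scores, whose number of possible values grows with $N$. Our induction on the rank is in the spirit of the factorization forests of Simon [1990].

**Lower bounds.** Checkpointing is known to be optimal in restricted models, namely pebbling [Swamy and Savage, 1983], checkpoint schedules [Griewank and Walther, 2000] and pointer machines [Ben-Amram and Petersen, 2006]. These models do not allow computing with the stored states. Our proof combines the method of Borodin and Cook [1982] with a charging argument over many scales. Such charging arguments are familiar from data structure lower bounds [Pătraşcu and Demaine, 2006].

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and its operator norm. The singular values of a $d\times d$ matrix are $\sigma_1\ge\dots\ge\sigma_d$, and we set $\sigma_{d+1}=0$. For $s\le t$, let $P_{s,t}=P_{s+1}\cdots P_t$, with $P_{t,t}=I$. Thus Eq. (2) reads $x_t=P_{t,N}x_N$. Intervals are intervals of integers. The input is read-only and the output is write-only. A *probe* reads the input at one position $t$.

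## 3 Reversing an arbitrary linear recursion

We first describe the method in exact arithmetic, where it depends only on ranks. We then replace ranks by singular values to make it stable. The matrices are accessed as follows.

**Definition 1.** A *cursor* at position $t$ is a piece of data that can be copied, and that can be advanced to position $t+1$. Advancing it returns $P_{t+1}$ and counts as one *step*. We are given a cursor at position $0$.

### 3.1 Exact arithmetic

Suppose that we know $x_s$ and want $x_t$ for some $t\ge s$. Look ahead to a time $u\ge t$. If $P_{t,u}$ and $P_{s,u}=P_{s,t}P_{t,u}$ have the same rank, then they have the same kernel. In that case $x_s=P_{s,u}x_u$ determines $x_t=P_{t,u}x_u$, although $x_u$ is unknown.

The look-ahead may be long, so we cannot afford one for each $t$. The following recursion shares them.

**Procedure** $\mathrm{Reverse}(k,[s,e],y,z)$. It receives a cursor at $s$, a vector $y$, and the vector $z=P_{s,e}y$. It prints $P_{t,e}y$ for $t=s,\dots,e$. It is called only when $s=e$ or $\operatorname{rank}P_{s,e}\ge k$.

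1. If $s=e$, print $y$ and return.
2. Move one cursor from $s$ to $e$. Set $t_0=s$, and let $t_{i+1}$ be the first $t\in(t_i,e]$ with $\operatorname{rank}P_{t_i,t}\le k$, if there is one. The resulting *cuts* $t_0<\dots<t_m$ partition $[s,e]$ into *pieces* $[t_i,e_i]$, where $e_i=t_{i+1}-1$ for $i<m$ and $e_m=e$.
3. When the cursor reaches a cut $t_{i+2}$, set
$$G=P_{s,t_{i+2}},\qquad R=P_{e_i,t_{i+2}}.$$
Find a solution $\hat w$ of $G\hat w=z$, and set $y_i=R\hat w$. If $k=0$, simply set $y_i=0$.
4. When the cursor has reached $e$, set $y_i=P_{e_i,e}\,y$ for the remaining one or two pieces.
5. As soon as $y_i$ is known, suspend the sweep and call $\mathrm{Reverse}(k+1,[t_i,e_i],y_i,P_{t_i,e_i}y_i)$, with a copy of the cursor saved at $t_i$.

The initial call is $\mathrm{Reverse}(0,[0,N],x_N,\cdot)$. Its last argument is not used.

**Proposition 1 (Exact reconstruction).** *For arbitrary $d\times d$ matrices over a field, the procedure prints $x_0,\dots,x_N$ in this order. It makes at most $(d+1)N$ steps and $O(d^4N)$ field operations. It stores $O(d)$ cursors and indices, and $O(d^3)$ field elements.*

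The proof is in appendix A.1.

### 3.2 Finite precision

Prop. 1 does not yet bound the number of bits, because exact products can have entries of length proportional to $N$. To round them, we use one hypothesis.

**Assumption 1.** There is a known $C\ge1$ such that $\|P_{s,t}\|\le C$ for all $s\le t$. Moreover $\|x_N\|\le1$.

No lower bound on singular values is assumed. The equality of kernels is replaced by the following inequality, proved in appendix A.2.

**Lemma 1 (Stable reconstruction).** *Let $L,R$ be real $d\times d$ matrices and let $1\le k\le d$. For every vector $v$,*

$$
\sigma_k(LR)\,\|Rv\|\ \le\ 2\|R\|\,\|LRv\|+3\|L\|\,\|R\|\,\sigma_{k+1}(R)\,\|v\|.
$$

Given $\varepsilon\in(0,1)$, let $\lambda$ be the largest power of two with $\lambda\le\varepsilon(2C)^{-d-7}$. Let $p$ be the smallest integer with

$$
3NC^2d\,2^{-p}\le\lambda^{d+1}. \tag{3}
$$

Thus $p=O(d^2\log(2C)+d\log(1/\varepsilon)+\log N)$. We modify the procedure in three ways.

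- Products are accumulated from left to right, and are rounded to $p$ binary places after each multiplication. The results $\tilde P_{s,t}$ replace the exact products everywhere. The vectors $y_i$ are also rounded to $p$ places.
- The test for a cut becomes $\sigma_{k+1}(\tilde P_{t_i,t})<2\lambda^{k+1}$.
- The vector $\hat w$ is the minimizer of
$$
\|\tilde Gw-z\|^2+\lambda^{2k+2}\|w\|^2. \tag{4}
$$

**Theorem 1 (Reconstruction in finite precision).** *Let Assumption 1 hold, and let $x_N$ have $p$ binary places. Suppose that cursors return the entries of $P_t$ with $p$ binary places and error at most $2^{-p}$. Then the modified procedure prints, in increasing order of $t$, vectors $\hat x_t$ with*

$$\|\hat x_t-x_t\|\le\varepsilon,\qquad t=0,\dots,N.$$

*It makes at most $(d+1)N$ steps and stores $O(d)$ cursors. In addition, it stores $\mathrm{poly}(d)$ integers of $O(dp)$ bits and performs $\mathrm{poly}(d)\,N$ arithmetic operations on such integers.*

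The proof is in appendix A.3. Errors do not accumulate from one piece to the next, because every $y_i$ is computed directly from the arguments of its call. They accumulate only across the $d+1$ levels of the recursion.

## 4 Inference in constant memory

For smoothing and sampling, we take the entries of $\alpha_0$ and $A_t$ to be nonnegative integers of at most $b$ bits. This covers fixed-point probabilities, since rescaling a matrix does not change (1). For decoding we use the usual additive form, in which the log-weights are $b$-bit integers or $-\infty$. We assume only that some path has positive weight.

**Theorem 2 (Linear time and constant memory).** *For every model (1), the following hold.*

1. *A most probable path can be printed with $(d+2)N$ probes and $O(d^3N)$ operations, using $O(d^2)$ words of $O(b+\log(dN))$ bits.*
2. *Smoothing can be done deterministically with $(d+2)N$ probes, and sampling with $(d+3)N$ probes. Both take $\mathrm{poly}(d)\,N$ operations and $\mathrm{poly}(d)$ words of $O(b+\log(dN/\varepsilon))$ bits.*

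*In all cases the output is printed in increasing order of $t$.*

The proof, in appendix A.4, takes $P_t$ to be the backward kernel of the filter or the matrix of Viterbi pointers. These matrices are column-stochastic, so Assumption 1 holds automatically.

**Implication.** Fix $d$, and let $b=O(\log N)$ and $\varepsilon\ge N^{-O(1)}$. Then all three tasks are solved on a word RAM in time $O(N)$ with $O(\log N)$ bits of memory, the same order as a single pointer into the input. The model may be time-dependent, reducible, singular or arbitrarily slow to mix.

**Reverse-mode differentiation.** Consider a differentiable chain $u_t=f_t(u_{t-1},\theta_t)$ in $\mathbb R^d$ with a loss $\mathcal L(u_N)$. The vectors $x_t=\nabla_{u_t}\mathcal L$ satisfy Eq. (2) with $P_t=(\partial_uf_t)^\top$, and $(t,u_t)$ is a cursor. One more cursor, moving along with the output, gives $\nabla_{\theta_t}\mathcal L=(\partial_\theta f_t)^\top x_t$.

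By Prop. 1, in exact arithmetic all the gradients are obtained from $O(d)$ forward sweeps with Jacobians, storing $O(d^3)$ numbers besides the workspace of one layer. The layers can be nonlinear and non-invertible. At fixed width, the logarithmic growth in Griewank [1992] can therefore be removed from time and memory together.

## 5 Optimality

Our method makes about $d$ sweeps, while checkpointing with $S$ bits makes about $\log N/\log S$. We now show that no algorithm beats the smaller of these two numbers.

**Setting.** An *algorithm with $S$ bits of memory* has at most $2^S$ internal states. Depending on its state, it does one of three things:

- it probes a position, and moves to a state that may depend on the answer;
- it prints the output for some position, and moves to a new state;
- it halts.

Each position receives one output, in any order. Computation is free, and the algorithm may depend arbitrarily on $N$ and on the HMM. A randomized algorithm is a probability distribution over such algorithms.

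**Theorem 3 (Lower bound).** *There is an absolute constant $c>0$ with the following property. Let $d\ge2$, $N\ge4$ and $\log_2N\le S\le N$. There is a time-homogeneous HMM with at most $d$ states for which smoothing with $\varepsilon=\frac14$, decoding, and sampling with $\varepsilon=\frac14$ each require*

$$
c\,N\min\Big\{d,\frac{\log N}{\log S}\Big\}
$$

*probes in the worst case, for every randomized algorithm with $S$ bits of memory. For smoothing and decoding, this holds even if the algorithm need only succeed with probability $\frac12$ on each input.*

The proof is in appendix A.5. The observations are divided into blocks at many scales, and the likely hidden state at time $t$ depends on the parity of each block containing $t$. A small memory cannot hold many parities. At each scale, most blocks must therefore be read shortly before their outputs are printed. We show that a constant fraction of these reads cannot be shared between scales.

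**Corollary 1 (Optimal number of probes).** *Let $d\ge2$, $b\ge\log_2N$ and $\varepsilon\le\frac14$. There is $S_0=\mathrm{poly}(d)\,(b+\log(N/\varepsilon))$ such that, for $S_0^3\le S\le N$, the optimal worst-case number of probes for each of the three tasks is*

$$
\Theta\Big(N\min\Big\{d,\frac{\log N}{\log S}\Big\}\Big),
$$

*with absolute implied constants.*

The proof is in appendix A.6.

**Implication.** The marginals are themselves gradients. Consider the chain $\alpha_t=\alpha_{t-1}A_t\operatorname{diag}(\exp\theta_t)$ with loss $\mathcal L=\log\sum_j\alpha_N(j)$. At $\theta=0$ one has $\nabla_{\theta_t}\mathcal L=\gamma_t$. Hence Th. 3 also applies to every method that computes all layer gradients. In the memory range of Cor. 1, once the width is of order $\log N$, checkpointing makes an optimal number of layer accesses among all algorithms.

## Conclusion, limitations and future works

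Smoothing, decoding and sampling can be carried out in linear time and constant memory for every HMM with a fixed number of states. The method applies reverse-time reconstruction on stretches where a given number of directions survive. Together with checkpointing, it attains the optimal number of reads.

We have not optimized the polynomial factors in $d$ for memory and arithmetic, and we report no experiments. The method is relevant to long sequences with few states. Our lower bound concerns worst-case observation sequences, and the cost for sequences drawn from the model may be smaller. Finally, Cor. 1 does not cover the regime where $d$ is large and the memory holds only a few state vectors.

# APPENDIX

Section A contains the proofs, in the order of the statements.

## A Proofs

### A.1 Proof of Prop. 1

We call $k$ the *level* of a call.

1) *The recursion is well defined.* If a piece $[t_i,e_i]$ has more than one point, then the test for a cut failed at $e_i$. Hence $\operatorname{rank}P_{t_i,e_i}\ge k+1$, as the recursive call requires. At level $d$ every position is a cut, so all calls of level $d+1$ return at step 1.

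2) *The output is correct.* By induction, it suffices to show that $y_i=P_{e_i,e}y$ for every piece. This is clear in step 4.

In step 3, set $u=t_{i+2}$, $w=P_{u,e}y$ and $L=P_{s,e_i}$. Then

$$
G=LR,\qquad Gw=P_{s,e}y,\qquad Rw=P_{e_i,e}y. \tag{5}
$$

Since $R=P_{t_{i+1}}P_{t_{i+1},t_{i+2}}$, we have $\operatorname{rank}R\le k$. If $k=0$, then $Rw=0=y_i$.

Let $k\ge1$. The equation $G\hat w=z$ has a solution, namely $w$. Since $P_{s,e}=GP_{u,e}$, we have $\operatorname{rank}G\ge k$. The inclusion $\ker R\subset\ker G$ is therefore an equality. Every solution $\hat w$ satisfies $\hat w-w\in\ker G$, and hence $R\hat w=Rw$.

The pieces are treated from left to right, so the outputs appear in increasing order.

3) *Cost.* The calls of a given level work on disjoint intervals. There are thus at most $N+1$ of them, and together they make at most $N$ steps. Only levels $0,\dots,d$ make steps. Each step and each call costs $O(d^3)$ operations.

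Suppose that the cursor of a call is at $t$ and that the latest cut is $t_j$. The call maintains $P_{s,t}$, the current and previous values of $P_{t_j,t}$, and, if $j\ge1$, the product $P_{t_j-1,t}$. At most three pieces are pending at any time. For each of them, the call keeps the endpoints, a cursor at the left endpoint, and the product over the piece. Each call thus stores $O(1)$ matrices, vectors, indices and cursors, and at most $d+2$ calls are active at once. ∎

### A.2 Proof of Lemma 1

Let $\sigma=\sigma_{k+1}(R)$ and $\tau=\sigma_k(LR)$. If $\tau\le2\|L\|\sigma$, then $\tau\|Rv\|\le2\|L\|\|R\|\sigma\|v\|$ and we are done.

Otherwise, truncate the singular value decomposition to write $R=R_k+E$, with $\operatorname{rank}R_k\le k$, $\|R_k\|\le\|R\|$ and $\|E\|=\sigma$. By Weyl's inequality,

$$\sigma_k(LR_k)\ge\tau-\|L\|\sigma>\tau/2.$$

Hence $R_k$ and $LR_k$ both have rank $k$, and they have the same kernel. Let $v'$ be the projection of $v$ onto the orthogonal complement of this kernel. Then

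$$
\frac\tau2\|v'\|\le\|LR_kv\|\le\|LRv\|+\|L\|\sigma\|v\|,
\qquad
\|Rv\|\le\|R\|\|v'\|+\sigma\|v\|.
$$

Multiply the second inequality by $\tau$, insert the first, and use $\tau\le\|L\|\|R\|$. ∎

### A.3 Proof of Th. 1

Set $\rho=\lambda^{d+1}$.

1) *Error in the products.* We claim that every computed product satisfies

$$
\|\tilde P_{s,t}-P_{s,t}\|\le\rho. \tag{6}
$$

We argue by induction on $t$. Write $\tilde P_{s,t}=\tilde P_{s,t-1}P_t+F_t$, where $F_t$ accounts for the error in $P_t$ and for the rounding. The induction hypothesis gives $\|\tilde P_{s,t-1}\|\le2C$, so that $\|F_t\|\le3Cd\,2^{-p}$. Since

$$\tilde P_{s,t}-P_{s,t}=\sum_{r=s+1}^tF_rP_{r,t},$$

Eq. (6) follows from Assumption 1 and Eq. (3). Rounding a vector also changes it by at most $\rho$.

2) *Invariants.* We show by induction that every call of level $k$ satisfies the following, where $Y=(2C)^k$:

- (a) $\|y\|\le Y$;
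- (b) if $k\ge1$, then $\|z-P_{s,e}y\|\le\rho Y$;
- (c) if $k\ge1$ and $s<e$, then $\sigma_k(P_{s,e})\ge\lambda^k$.

These hold for the initial call. Consider a call of level $k\le d$ that satisfies them, and set $\mu=\lambda^{k+1}$. Then $\rho\le\mu\le\lambda$. By Eq. (6), Weyl's inequality and the test for a cut,

$$
\sigma_{k+1}(P_{t_i,t_{i+1}})\le3\mu\ \text{ if }i<m,
\qquad
\sigma_{k+1}(P_{t_i,e_i})\ge\mu\ \text{ if }t_i<e_i. \tag{7}
$$

The second inequality is (c) for the children. We prove in part 3 that

$$
\|y_i-P_{e_i,e}y\|\le60\,C^5\lambda Y. \tag{8}
$$

As $60C^5\lambda\le1$, this gives $\|y_i\|\le2CY$, which is (a) for the children. Their last argument is $\tilde P_{t_i,e_i}y_i$, so (b) follows from Eq. (6).

3) *Proof of Eq. (8).* In step 4 the error is at most $\rho Y+\rho\le2\lambda Y$.

In step 3, define $u,w,L$ as in Eq. (5), with $G$ and $R$ the exact products. Then $\|w\|\le CY$, and Eq. (7) gives $\sigma_{k+1}(R)\le3C\mu$. If $k=0$, the error is $\|Rw\|\le3C^2\lambda Y$.

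Let $k\ge1$. By (b) and Eq. (6),

$$\|\tilde Gw-z\|\le\rho CY+\rho Y\le2C\mu Y.$$

The value of (4) at $w$ is therefore at most $5C^2\mu^2Y^2$. Since $\hat w$ is the minimizer,

$$
\|\hat w\|\le3CY,\qquad\|\tilde G\hat w-z\|\le3C\mu Y.
$$

The vector $v=\hat w-w$ thus satisfies

$$
\|v\|\le4CY,\qquad\|Gv\|\le\|\tilde Gv\|+\rho\|v\|\le9C\mu Y.
$$

By (c) and $P_{s,e}=GP_{u,e}$, we have $\sigma_k(G)\ge\lambda^k/C$. Lemma 1 now gives

$$
\|Rv\|\le\frac{C}{\lambda^k}\Big(2C\cdot9C\mu Y+3C^2\cdot3C\mu\cdot4CY\Big)\le54\,C^5\lambda Y.
$$

Using $\tilde R$ instead of $R$ adds at most $3C\mu Y$ to the error, and rounding adds at most $\rho$. This proves Eq. (8).

4) *Total error.* For $t\in[t_i,e_i]$, the child approximates $P_{t,e_i}y_i$. By Eq. (8), this vector is within $60C^6\lambda(2C)^k$ of $P_{t,e}y$. Calls on a single point make no error. Summing over the levels,

$$
\|\hat x_t-x_t\|\le60C^6\lambda\sum_{k=0}^d(2C)^k\le(2C)^{d+7}\lambda\le\varepsilon.
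$$

5) *Cost.* Since $\sigma_{d+1}=0$, every position is again a cut at level $d$, and the counts of A.1 are unchanged. All stored entries have $O(p)$ bits.

The test for a cut asks whether the symmetric dyadic matrix $\tilde P^\top\tilde P-4\mu^2I$ has at most $k$ nonnegative eigenvalues. Its characteristic polynomial has only real roots, so Descartes' rule of signs decides this exactly. The minimizer of (4) solves $(\tilde G^\top\tilde G+\mu^2I)\hat w=\tilde G^\top z$. After clearing denominators, the characteristic polynomial and the solution can both be computed exactly with $\mathrm{poly}(d)$ operations on integers of $O(dp)$ bits, for instance by the Faddeev–LeVerrier algorithm. ∎

### A.4 Proof of Th. 2

1) *Decoding.* Let $W_t(i,j)$ be the log-weights, and let $\delta_0$ be the vector of initial log-weights. Define

$$\delta_t(j)=\max_i\big(\delta_{t-1}(i)+W_t(i,j)\big),$$

and let $\psi_t(j)$ be the smallest maximizer. If $i_N$ maximizes $\delta_N$ and $i_{t-1}=\psi_t(i_t)$, then $(i_t)$ is a most probable path.

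Let $P_t$ be the matrix that sends the $j$-th basis vector to the $\psi_t(j)$-th. The indicator vectors of the states $i_t$ then satisfy Eq. (2). The pair $(t,\delta_t)$ is a cursor of $O(d)$ words, and one step costs one probe and $O(d^2)$ operations. A preliminary sweep finds $i_N$, after which we apply Prop. 1.

Every product is a map from $\{1,\dots,d\}$ to itself, and its rank is the size of its image. Every vector $y$ or $z$ is a basis vector. By Eq. (5), the equation $G\hat w=z$ has a basis vector as a solution. All these objects take $O(d)$ words, and all operations on them take time $O(d)$. This proves the first claim.

2) *Smoothing.* Let $\alpha_t=\alpha_{t-1}A_t$, and define

$$
P_t(i,j)=\frac{\alpha_{t-1}(i)A_t(i,j)}{\alpha_t(j)}\qquad\text{if }\alpha_t(j)>0.
$$

If $\alpha_t(j)=0$, then $\gamma_t(j)=0$, and we let the $j$-th column of $P_t$ be the $j$-th basis vector. Whenever $\gamma_t(j)>0$, Eq. (1) shows that $P_t(i,j)=\mathbb P(X_{t-1}=i\mid X_t=j)$. Hence $\gamma_{t-1}=P_t\gamma_t$, and $\gamma_N$ is proportional to $\alpha_N$. All products $P_{s,t}$ are column-stochastic, so we may take $C=d$.

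A cursor stores $t$ and a floating-point approximation of $\alpha_t$, with $p'\ge b$ significant bits and a separate exponent for each entry. Each exponent takes $O(\log(Ndb))$ bits. All operations act on nonnegative numbers. Zeros are therefore exact, and every other entry is correct up to a factor between $(1-2^{-p'})^{2dN}$ and $(1+2^{-p'})^{2dN}$. With $p'=b+p+O(\log(dN))$, the cursor returns $P_t$ with the accuracy required in Th. 1.

A preliminary sweep gives a vector $x_N$ with $\|x_N\|\le1$ and $\|x_N-\gamma_N\|_1\le\varepsilon/2$. Column-stochastic matrices do not increase $\ell^1$ distances. Applying Th. 1 with accuracy $\varepsilon/(2d)$ thus gives $\|\hat x_t-\gamma_t\|_1\le\varepsilon$ for all $t$. Each integer in Th. 1 occupies $\mathrm{poly}(d)$ words, which gives the stated costs.

3) *Sampling.* Run the smoother with accuracy $\eta$, and replace negative entries of its output by zero. An additional cursor, moving with the output, gives a nonnegative approximation $\hat\pi_t$ of the pair marginal

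$$\pi_t(i,j)=P_t(i,j)\,\gamma_t(j),$$

with $\|\hat\pi_t-\pi_t\|_1=O(\eta)$. Draw $X_0$ from the normalized approximation of $\gamma_0$. Then draw $X_t$ from the normalized row $X_{t-1}$ of $\hat\pi_t$, using any fixed law if that row vanishes.

For nonnegative vectors $a\ne0$ and $a'$, with normalizations $\bar a$ and $\bar a'$, one has

$$\|a\|_1\,\|\bar a-\bar a'\|_1\le2\|a-a'\|_1.$$

This also holds when $a'=0$ and $\bar a'$ is any probability vector. Summing over rows, the error of the $t$-th transition, averaged under $\gamma_{t-1}$, is $O(\eta)$. Each draw can be made with a further error $\eta$ from $O(\log(d/\eta))$ random bits.

The law (1) is that of a Markov chain. A step-by-step coupling therefore bounds the total variation error by $O(N\eta)$. We take $\eta$ to be a small constant times $\varepsilon/N$. ∎

### A.5 Proof of Th. 3

Set

$$
K=\min\Big\{\Big\lfloor\frac{d-2}{12}\Big\rfloor,\ \Big\lfloor\frac{\log N}{28\log S}\Big\rfloor\Big\}.
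$$

If $K=0$, it suffices to prove a bound $\Omega(N)$. Take two hidden states, drawn independently and uniformly, and observed without noise. Printing $N$ uniform bits correctly with probability $\frac12$ requires at least $N-1$ probes.

From now on $K\ge1$, and we show that $KN/16$ probes are necessary. Define:

- $r$, the smallest power of two with $r\ge8K(S+3)$;
- $q$, the smallest power of two with $q\ge16Kr$;
- $N'$, the largest power of two with $N'\le N$, and $M=N'/2$.

Since $K\le S$ and $S\ge2$, we have $r\le64S^2$ and $q\le2^{11}S^3\le S^{14}$. Hence

$$
2rq^K\le q^{K+1}/8\le S^{28K}/8\le N/8\le M. \tag{9}
$$

**1) The observations.** For $k=1,\dots,K$, partition $[1,N']$ into consecutive *$k$-blocks* of length $q^k$. For each $k$, position $t$ carries a bit $\xi_{k,t}$. It also carries a *phase*, equal to first, middle or last, which gives its place in its $k$-block.

The observation at $t$ is the list of these $K$ pairs (phase, bit). There are $6^K$ such symbols. All positions after $N'$ carry one fixed such symbol.

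The *bits of a $k$-block* are the $\xi_{k,t}$ at its positions, so distinct blocks have disjoint sets of bits. A block is *odd* or *even* according to the sum of its bits. Let $h(t)$ be the largest $k$ such that the $k$-block containing $t$ is odd, with $h(t)=0$ if there is none.

**2) The model.** The hidden states are an initial state $0$, a sink, and the tuples $(k,\phi,\xi,a)$. Here $1\le k\le K$, $\phi$ is a phase, and $\xi,a$ are bits. We omit the tuples with $\phi=\text{last}$ and $a=0$. There are at most $12K+2\le d$ states.

The *level* of a tuple is $k$, and state $0$ has level $0$. A state is *closed* if it is $0$ or has phase last. The allowed transitions are:

- from a closed state to $0$, or to any $(k,\text{first},\xi,\xi)$;
- from $(k,\phi,\xi,a)$ with $\phi\ne\text{last}$ to any existing $(k,\phi',\xi',a\oplus\xi')$ with $\phi'\ne\text{first}$.

All allowed transitions have probability $2^{-\lceil\log_2(12K+2)\rceil}$. The remaining probability goes to the sink, which is absorbing.

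State $0$ emits each of the $6^K$ symbols with probability $32^{-K}$. State $(k,\phi,\xi,a)$ emits each symbol whose $k$-th pair is $(\phi,\xi)$ with probability $4^k32^{-K}$. All remaining emission probability, including that of the sink, goes to a dummy symbol that never occurs in our inputs.

On $[1,N']$, paths of positive weight correspond to families of disjoint odd blocks. The path has level $k$ on each chosen $k$-block, where $a$ records the running parity, and it has level $0$ elsewhere. It is determined by its sequence of levels $\ell(t)$, and its weight is proportional to $\prod_t4^{\ell(t)}$. Every such path is in a closed state at time $N'$, and all closed states have the same outgoing transitions. The later positions therefore do not affect the posterior on $[1,N']$.

The posterior factorizes over the odd blocks that are maximal for inclusion. Choosing such a $k$-block contributes the weight $4^{kq^k}$. All other choices inside it together contribute at most

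$$(1+4+\dots+4^{k-1})^{q^k}\le3^{-q}\,4^{kq^k}.$$

Consequently, every most probable path has $\ell=h$ on $[1,N']$. Moreover, this event has posterior probability at least $1-N3^{-q}\ge26/27$, because $q\ge S+3$ and $N\le2^S$.

Each of the three tasks thus yields an algorithm that prints all the values $h(t)$ correctly with probability at least $\frac12$. For decoding and sampling, print the level of the state. For smoothing, print the level with the largest estimated mass. Outputs at positions outside $[1,N']$ are ignored.

**3) Few parities can be remembered.** Draw the blocks independently. Each block is odd with probability $1/(8K)$, and its bits are uniform given its parity. By averaging, we may fix a deterministic algorithm that succeeds with probability at least $\frac12$ on this distribution.

Call an output *null* if it asserts $h(t)=0$. A null output asserts that all $K$ blocks containing $t$ are even.

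Fix any internal state, and run the algorithm from this state on a random input. We say that the run *guesses* a block if, when it first prints a null output in that block, it has not yet probed all positions of the block. Order the guesses by time, and break ties by level.

Condition on the probes and answers up to the $j$-th guess. These determine the first $j$ guessed blocks, which are distinct, and they reveal only a proper subset of the bits of the $j$-th block. Such a subset is independent of the parity of the block. Condition further on the first $j-1$ guessed blocks being even, an event that involves only other bits. The $j$-th block is still odd with probability $1/(8K)$.

The probability that the run makes at least $r$ guesses, of which the first $r$ are all even blocks, is therefore at most

$$(1-1/(8K))^r\le2^{-S}/8.$$

We take a union bound over the $2^S$ internal states. With probability at least $\frac78$, this event occurs from no starting state.

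Each position has $h(t)\ne0$ with probability at most $\frac18$. By Markov's inequality, at least $M$ positions have $h(t)=0$ with probability at least $\frac34$.

Since $\frac12-\frac18-\frac14>0$, there is an input on which:

- the execution is correct and prints at least $M$ null outputs;
- every contiguous part of the execution, viewed as a run from its first state, guesses fewer than $r$ blocks.

Fix this input, and let $T$ be the number of probes made on it. If $T>KM$ we are done, so assume $T\le KM$.

**4) Probes at one scale.** Consider the execution up to its $M$-th null output. For each $k$, divide it into consecutive *$k$-epochs*, each of which ends with its $2rq^k$-th null output. By Eq. (9), the power of two $2rq^k$ divides $M$. Each $k$-epoch with $k<K$ lies in a single $(k+1)$-epoch.

A *$k$-visit* is a pair consisting of a $k$-epoch and a $k$-block that receives a null output during that epoch. We say that the visit *contains* those outputs. A visit contains at most $q^k$ outputs, so each $k$-epoch has at least $2r$ visits.

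Call a visit *paid* if its block is not guessed by its epoch. In that case all $q^k$ positions of the block are probed during the epoch, before the first output of the visit. Assign one such probe per position to the visit. Distinct $k$-visits receive disjoint sets of probes, since they differ in their epochs or in their blocks.

Each epoch has fewer than $r$ unpaid visits, so at least half of the $k$-visits are paid. If $V_k$ is the number of $k$-visits, then

$$
V_k\,q^k\le2T. \tag{10}
$$

Also, the unpaid visits of an epoch contain at most $rq^k$ of its $2rq^k$ null outputs. Altogether, the unpaid $k$-visits contain at most $M/2$ outputs.

**5) Separating the scales.** For $k<K$, each $k$-visit has a *parent*, formed by the enclosing $(k+1)$-epoch and $(k+1)$-block. Call the visit *early* if the first output of its parent falls in the visit's own $k$-epoch. No $K$-visit is early.

The early children of a given parent all share one $k$-epoch, so they contain at most $2rq^k$ outputs. By Eq. (10), the early $k$-visits contain at most

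$$
2rq^k\,V_{k+1}\le\frac{4rT}{q}\le\frac M4
$$

outputs.

The $k$-visits that are paid and not early therefore contain at least $M/4$ outputs. Each of them is assigned at least as many probes as it contains outputs. Let $Q_k$ be the set of probes assigned to these visits. Then $|Q_k|\ge M/4$.

We claim that the sets $Q_1,\dots,Q_K$ are disjoint. Suppose that a probe belongs to $Q_k$ and to $Q_l$, with $k<l$. Its time and position determine both visits, so the $l$-visit is an ancestor of the $k$-visit. The $k$-visit is not early, so its parent has an output in an earlier $k$-epoch. This output precedes the probe and is contained in the $l$-visit. But every probe assigned to the $l$-visit precedes all the outputs of that visit, which is a contradiction.

It follows that $T\ge KM/4\ge KN/16$. For $K\ge1$, the number $K$ is at least an absolute constant times $\min\{d,\log N/\log S\}$. ∎

### A.6 Proof of Cor. 1

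In the model of A.5, the matrices $A_t$ are proportional to integer matrices whose nonzero entries are powers of two not exceeding $4^K$. They fit in $b$ bits, in both the multiplicative and the additive form. The lower bound is thus given by Th. 3.

Choose $S_0$ to be a sufficiently large constant times the memory bound of Th. 2, measured in bits. That theorem gives the upper bound $O(dN)$.

For the other upper bound, use recursive checkpointing with branching factor $\kappa=\lfloor S^{1/3}\rfloor$ and the cursors of A.4. A call sweeps its interval, saves cursors at the left endpoints of at most $\kappa$ nearly equal subintervals, and treats these from right to left. This produces $P_N,\dots,P_1$ with $O(N\log N/\log S)$ probes. It stores $O(\kappa\log N)$ cursors, which fit in $S$ bits since $S\ge S_0^3$.

For decoding, follow the pointers. For smoothing, apply Eq. (2) with rounding. For sampling, draw $X_N$ from $\gamma_N$, and then $X_{t-1}$ from column $X_t$ of $P_t$. The matrices are column-stochastic, so the rounding errors add up to $O(Nd\,2^{-p})$. This is at most $\varepsilon$ when $p$ is a suitable multiple of $\log(dN/\varepsilon)$. ∎
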